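# Rank inversions of mean Elo ratings for nonlinear updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Junca proved that the long-run mean ratings of the linear Elo are ordered as the win rates of the players. This property is shown to characterize the linear Elo. For round-robin tournaments with $N\ge3$ players, any nonlinear $C^2$ bonus function with $0<b'\le L$ and any $K<2/(NL)$, some league with bounded scores is misranked although it satisfies the Elo assumption. For the logistic and Gaussian functions, wins and losses suffice if that assumption is dropped, $N\ge4$ and $KNL\le1$.

For these two functions the worst error is also found, when the ratings are updated after each match, the pairing is uniform and $KL<1$. Over leagues of all sizes, a player whose win rate is higher by $\varepsilon$ can have a mean rating lower by $(\frac12+o(1))K/\varepsilon$ as $\varepsilon\to0$, and by no more. Every constant below $\frac12$ is reached by intransitive leagues of $O(\varepsilon^{-4})$ players.

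**Keywords:** Pairwise comparisons, Elo, Markov chain, ranking, stationary bias.

*Mathematics Subject Classification.* 60J20, 62F07.

## Contents

1. Introduction
2. Inversions
3. Round-robin recurrence
   - 3.1 Limit law and rare upsets
   - 3.2 The nonlinear Elo
   - 3.3 Wins and losses only
   - 3.4 What remains true?
4. Match-by-match recurrence
   - 4.1 The upper bound
   - 4.2 The extremal league
   - 4.3 On the size of the inversions

## 1 Introduction

The first task of a rating system is to put the players in the right order. When all pairs meet equally often, the natural order is that of the win rates. Elo ratings fluctuate forever, so the question is whether their long-run means follow this order. Junca [8] raised this question and answered it positively for the linear Elo [8, Proposition 3.3]. His convergence theorem also covers nonlinear contractive updates. It is shown here that his ranking result has no such extension, and the size of the failure is measured.

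**The Elo model** There are $N$ players and a fixed factor $K>0$. Throughout the paper, the bonus function satisfies

$$b\in C^2(\mathbb R),\qquad b(x)+b(-x)=1,\qquad 0<b'\le L, \tag{1.1}$$

and $h=b-\frac12$. The Elo is *linear* if $h$ is linear. The functions used in practice are the logistic and Gaussian distribution functions.

In the *match-by-match* update, a pair $\{i,j\}$ is drawn uniformly at each time, independently of the past. Player $i$ obtains a score $S_{ij}=1-S_{ji}$, and

$$R^{t+1}=R^t+K\big(S_{ij}-b(R_i^t-R_j^t)\big)(e_i-e_j). \tag{1.2}$$

The sum of the ratings is conserved, so $R^t$ is taken in the hyperplane $\mathbf 1^\perp$.

**Leagues and the Elo assumption** A *league* consists of $N$ and of bounded laws for the scores $S_{ij}$, $i<j$. All matches are independent. It is a *win-loss* league if the scores belong to $\{0,1\}$. With the convention $S_{ii}=\frac12$, put

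$$s_i=\sum_{j=1}^N\mathbb E S_{ij},\qquad w_i=\frac{s_i-1/2}{N-1},\qquad B_i(x)=\sum_{j=1}^N b(x_i-x_j).$$

The number $w_i$ is the *win rate* of player $i$. The league is *admissible* if it has an *equilibrium*, that is, a vector $r\in\mathbf 1^\perp$ with $B(r)=s$. This holds in particular under the Elo assumption,

$$\mathbb E S_{ij}=b(\rho_i-\rho_j)\quad\text{for some strengths }\rho_1,\dots,\rho_N. \tag{1.3}$$

**Round-robin tournaments** In [8] all pairs play once between two updates:

$$R_i^{t+1}=R_i^t+K\Big(\sum_j S_{ij}^{t+1}-B_i(R^t)\Big). \tag{1.4}$$

Convergence is proved there when $\inf b'>0$ and $K(N-1)\sup b'<1$. With $L=\sup b'$, the second condition implies $KNL<2$, which is the condition used below.

**The order of the players** All the terms of the sum

$$B_i(x)-B_j(x)=\sum_l\big(b(x_i-x_l)-b(x_j-x_l)\big) \tag{1.5}$$

have the sign of $x_i-x_j$. Hence the equilibrium is always ordered as the win rates. For the logistic function this goes back to Zermelo [15] and Ford [6]; see also [2, 13]. Accordingly, Tang, Wang and Jin [14] find that Elo orders transitive leagues correctly under uniform pairing, in the limit of vanishing steps. The failures described in [3, 7, 14] concern the equilibrium itself. They come from non-uniform pairing, or from a comparison with head-to-head results.

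For fixed $K$, the chain (1.2) has a limit law (Aldous [1], Cortez and Tossounian [4]), and its mean is known to be biased. Under (1.3) with bounded strengths, the bias averaged over the players is $O(\sqrt K)$ [4]. Olesker-Taylor and Zanetti [11] prove such a bound for capped ratings. These estimates do not decide the order of the means.

The results of this paper, for a fixed $K$ and with all pairs meeting equally often, are the following.

- For (1.4) with $N\ge3$, $KNL<2$ and arbitrary bounded scores, only the linear Elo always ranks well, even under (1.3).
- For (1.4) with $N\ge4$ and $KNL\le1$, the logistic and Gaussian Elo misrank some win-loss league.
- For (1.2) with these two functions, $KL<1$ and scores in $[0,1]$, the largest deficit in mean rating compatible with an advantage $\varepsilon$ in win rate is equivalent to $K/(2\varepsilon)$ as $\varepsilon\to0$.

The statements are given in Section 2. Section 3 treats the recurrence (1.4) and Section 4 the recurrence (1.2).

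## 2 Inversions

In each setting below, an admissible league has a unique invariant law (Lemma 3.1). Let $R$ be a random vector with this law, and let

$$m_i=\mathbb E R_i=\lim_{t\to\infty}\mathbb E R_i^t .$$

An *inversion* is a pair of players with $w_i>w_j$ and $m_i<m_j$. The Elo *ranks well* a class of leagues if no admissible league of the class has an inversion.

**Theorem 2.1 (Only the linear Elo ranks well)** *Consider (1.4) with $N\ge3$ and $KNL<2$. If $b''(x_0)\neq0$ for some $x_0$, then some league of $N$ players satisfies (1.3) and has an inversion. If also $0<b(x_0)<1$, its scores can be taken in $[0,1]$. Consequently:*

1. *The Elo ranks well all the leagues of $N$ players if and only if it is linear.*
2. *If $b\le1$, it does not rank well the leagues of $N$ players with scores in $[0,1]$.*

The condition $b\le1$ says that a winner never loses points. The possibility of such a loss is a main drawback of the linear Elo discussed in [8, Section 3.3]. By item 2, it cannot be removed without creating inversions.

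The scores in Theorem 2.1 are real numbers. For the usual bonus functions, two outcomes are enough.

**Theorem 2.2 (Wins and losses)** *Consider (1.4) with $N\ge4$ and $KNL\le1$. Assume that $\sup b\ge1$ and that $b'$ is strictly decreasing on $[0,\infty)$. Then some admissible win-loss league of $N$ players has an inversion.*

An approximate form of the ranking property survives.

**Proposition 2.3** *Consider (1.4) with $KNL<2$. In every admissible league with scores in $[0,1]$,*
$$(w_1-w_2)(m_2-m_1)\le K/4 .$$

Such a bound leaves room for very large inversions between players with close win rates. For the match-by-match update they do occur, and the best constant can be found.

**Theorem 2.4 (The largest inversion)** *Consider (1.2) with $KL<1$. Assume that $x\,b(-x)\to0$ as $x\to+\infty$, so that $0<b<1$. Let $I(\varepsilon)$ be the supremum of $m_2-m_1$ over the admissible leagues, of any size, with scores in $[0,1]$ and $w_1-w_2\ge\varepsilon$. Then*

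$$\lim_{\varepsilon\to0}\ \varepsilon\, I(\varepsilon)=\frac K2 .$$

*Moreover, let $0<\kappa<\frac12$. For every small enough $\varepsilon$ there is an admissible win-loss league with*

$$N\le C_\kappa\,\varepsilon^{-4},\qquad w_1-w_2>\varepsilon,\qquad m_2-m_1\ge\kappa K/\varepsilon, \tag{2.1}$$

*where $C_\kappa$ depends only on $\kappa$, $b$ and $K$.*

Thus, however small the fixed factor $K$ is, the logistic Elo has inversions of size at least $cN^{1/4}$ for infinitely many $N$, with $c=c(b,K)>0$.

## 3 Round-robin recurrence

The Euclidean norm is denoted by $|\cdot|$. In this section the positive constants $c,C$ may depend on the league.

### 3.1 Limit law and rare upsets

The first lemma is essentially known. It combines the monotonicity of $B$ [8] with the coupling and drift arguments of [1, 4]. A proof is included because neither (1.3) nor $\inf b'>0$ is assumed.

**Lemma 3.1 (Limit law)** *Consider (1.4) with $KNL<2$, or (1.2) with $KL<1$ and $b$ bounded.*

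1. *An admissible league has a unique invariant law on $\mathbf 1^\perp$. All its moments are finite, $\mathbb ER^t\to m$ from any deterministic start, and*
$$\mathbb E\,B(R)=s. \tag{3.1}$$
2. *Let score laws converge weakly, within a fixed bounded interval, to those of an admissible league. Then the leagues are eventually admissible. Their invariant laws converge weakly to that of the limit league, with bounded moments of every order.*
3. *Assume $\sup b\ge1$. A league with scores in $[0,1]$ is admissible if the directed graph $\{i\to j:\mathbb ES_{ij}>0\}$ is strongly connected.*

**Proof:** The Jacobian of $B$ is symmetric, with quadratic form $\sum_{i<j}b'(x_i-x_j)(v_i-v_j)^2$. On $\mathbf 1^\perp$ its spectrum lies in $(0,NL]$. For $x,y\in\mathbf 1^\perp$ put
$$\mathcal D(x,y)=(B(x)-B(y))\cdot(x-y)=\sum_{i<j}\big(b(x_i-x_j)-b(y_i-y_j)\big)(x_i-x_j-y_i+y_j).$$
Then
$$|B(x)-B(y)|^2\le NL\,\mathcal D(x,y),\qquad \mathcal D(x,y)\ge c\min(|x-y|,|x-y|^2), \tag{3.2}$$
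with $c$ uniform for bounded $y$. For $|x-y|>1$, the second inequality uses that $\theta\mapsto B(y+\theta v)\cdot v$ is nondecreasing.

The mean position after one step from $x$ is $T(x)=x+K'(B(r)-B(x))$. Here $K'=K$ for (1.4) and $K'=K/\binom N2$ for (1.2). In both cases $K'NL<2$, so
$$|Tx-Ty|^2\le|x-y|^2-c\,\mathcal D(x,y). \tag{3.3}$$
The next position $x'$ is $Tx$ plus a bounded centered vector, and $Tr=r$. Hence, for each integer $k\ge1$,
$$\mathbb E|x'-r|^{2k}\le|Tx-r|^{2k}+C_k(1+|Tx-r|^{2k-2})\le|x-r|^{2k}-c|x-r|^{2k-1}+C_k' .$$
The time averages of the laws of $R^t$ therefore have bounded moments of every order. A weak limit point is invariant and satisfies $\mathbb E|R-r|^{2k-1}\le C'_k/c$.

Now run a stationary chain and a chain started at $x$ with the same matches and scores. For (1.4), their squared distance decreases as in (3.3). For (1.2), a match $\{i,j\}$ decreases it by at least $2K(1-KL)$ times the corresponding term of $\mathcal D$. So the distance never increases, and the values of $\mathbb E\mathcal D$ are summable in time. By (3.2) the distance tends to $0$ in probability, and then in $L^1$ by domination. This gives uniqueness and the convergence of the means. Identity (3.1) says that the stationary mean increment vanishes.

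For item 2, the inverse function theorem gives equilibria converging to $r$, so the constants above are uniform. Every weak limit point of the invariant laws is invariant for the limit league, and uniqueness concludes.

Item 3 is the criterion of [15, 6]. The vector $B-s$ is the gradient of
$$\sum_{i<j}\int_0^{x_i-x_j}(b(y)-\mathbb ES_{ij})\,dy .$$
Each term is at least $-o(|x|)$ as $|x|\to\infty$ in $\mathbf 1^\perp$. A directed path from the lowest to the highest coordinate contains an edge $i\to j$ with $x_j-x_i\ge c|x|$. The term of this edge grows at least linearly. So the function attains a minimum on $\mathbf 1^\perp$, which is an equilibrium. $\square$

The examples of this section are deterministic leagues disturbed by rare events. To first order, each event acts alone, as in the light-traffic expansions of queueing theory [12].

**Lemma 3.2 (Rare upsets)** *Consider (1.4) with $KNL<2$, and a deterministic league with an equilibrium such that $r_1=r_2$. Put*
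$$T(x)=x+K(B(r)-B(x)),\qquad \Phi(x)=\sum_{t\ge0}\big((T^tx)_1-(T^tx)_2\big).$$
*Perturb the scores so that $R^{t+1}=T(R^t)+\xi^{t+1}$. Assume that $\xi$ takes its values in a fixed finite set, and that $\mathbb P(\xi=v)=p\,\nu(v)+o(p)$ for $v\ne0$ as $p\to0$. Then*
$$m_1-m_2=p\sum_{v\ne0}\nu(v)\,\Phi(r+v)+o(p).$$

**Proof:** By (3.2) and (3.3), $|Tx-r|\le|x-r|-c\min(1,|x-r|)$. So the series converges locally uniformly, and $|\Phi(x)|\le C(1+|x|^2)$. Since $x_1-x_2=\Phi(x)-\Phi(Tx)$, stationarity gives
$$m_1-m_2=\mathbb E\big[\Phi(TR+\xi)-\Phi(TR)\big]=\sum_{v\neq0}\mathbb P(\xi=v)\,\mathbb E\big[\Phi(TR+v)-\Phi(TR)\big].$$
By Lemma 3.1, $R\to r$ in law with bounded moments. Finally, $\Phi(r)=0$. $\square$

### 3.2 The nonlinear Elo

The idea is that curvature turns the variance of a player into a shift of the mean rating. For small steps, this is the known source of the bias of stochastic gradient descent [5]. Lemma 3.2 gives access to it for a fixed $K$.

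**Proof of Theorem 2.1:** Take $r\in\mathbf 1^\perp$ with $r_1=r_2=r_j+x_0$ for all $j\ge3$. Start from the deterministic scores $S_{ij}=b(r_i-r_j)$. By (1.5),
$$(Tx)_1-(Tx)_2=(1-Ka(x))(x_1-x_2),\qquad a(x)=\sum_{j=1}^N\int_0^1b'(yx_1+(1-y)x_2-x_j)\,dy .$$
The function $a$ is $C^1$, and $0<Ka<2$. Hence $\Phi(x)=(x_1-x_2)\,\tau(x)$, where
$$\tau(x)=\sum_{t\ge0}\ \prod_{k<t}\big(1-Ka(T^kx)\big)=1+(1-Ka(x))\,\tau(Tx). \tag{3.4}$$
The map $T$ is $1$-Lipschitz and preserves the closed unit ball around $r$. On this ball $|1-Ka|\le\gamma_0<1$. The gradient of the $t$-th term is then $O(t\gamma_0^{t-1})$, so $\tau$ is $C^1$ near $r$.

Since $b''(0)=0$,
$$\nabla a(r)=b''(x_0)\,\zeta,\qquad \zeta=\sum_{j\ge3}\Big(\frac{e_1+e_2}2-e_j\Big).$$
The vector $\zeta$ has sum zero and is constant on $\{1,2\}$ and on $\{3,\dots,N\}$. It is therefore an eigenvector of the symmetric matrix $DT(r)$, with eigenvalue $\gamma'=1-KNb'(x_0)\in(-1,1)$. Put $\gamma=1-Ka(r)$, so that $\tau(r)=1/(1-\gamma)$. Differentiating (3.4) at $r$ yields
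$$\nabla\tau(r)=-\frac{K\,b''(x_0)}{(1-\gamma)(1-\gamma\gamma')}\,\zeta .$$

Let $v=\theta(e_1-e_3)$. As $\zeta\cdot(e_1-e_3)=N/2$, for small $\theta>0$ we have
$$\Phi(r+v)+\Phi(r-v)=2\theta^2\,\nabla\tau(r)\cdot(e_1-e_3)+o(\theta^2)\ne0 .$$
Fix such a $\theta$. Let $S_{13}$ take each of the values $b(x_0)\pm\theta/K$ with probability $p$, and the value $b(x_0)$ otherwise. Assumption (1.3) still holds, with $\rho=r$. By Lemma 3.2, $m_1\ne m_2$ for small $p>0$.

Of the players $1$ and $2$, take the one with the smaller mean. Increase that player's strength slightly, and translate the scores so that (1.3) is kept. This player now has the larger win rate by (1.5), and still the smaller mean by Lemma 3.1. If $0<b(x_0)<1$, all the scores stay in $(0,1)$ for small perturbations.

For item 1, it remains to recall the linear case of [8]. If $h(x)=\lambda x$, then (3.1) reads $s_i=N/2+N\lambda m_i$, so there is no inversion. For item 2, (1.1) and $b\le1$ force $0<b<1$ everywhere, and $b''$ cannot vanish identically. $\square$

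### 3.3 Wins and losses only

The size of an upset can no longer be taken small. Instead, it is shown that a leading player keeps the gain from an unexpected win longer than the loss from an unexpected defeat.

**Proof of Theorem 2.2:** Write $N=2k+q$ with $k\ge2$ and $q\in\{0,1\}$. Let $P=\{1,\dots,k\}$ and $Q=\{k+1,\dots,2k\}$. In the deterministic league, each $i\le2k$ beats $i+1,\dots,i+k-1$ modulo $2k$, and each $i\in P$ beats $i+k$. If $q=1$, the last player loses to $P$ and beats $Q$. In particular, player $1$ beats $k+1$ and loses to $2k$.

With $\sigma=(1+q)/2$, the number $s_i-N/2$ equals $\sigma$ on $P$, $-\sigma$ on $Q$, and $0$ for the extra player. The equilibrium takes the corresponding values $x_*,-x_*,0$, where
$$k\,h(2x_*)+q\,h(x_*)=\sigma .$$
This equation has a positive solution because $\sup h\ge\frac12$ and $k\ge2$. It gives $\sigma\le NLx_*$, hence $K\le2x_*$.

Fix an opponent $j\in Q$. Consider the states in which player $1$ has rating $y$, the rest of $P$ has $z$, player $j$ has $-y$, the rest of $Q$ has $-z$, and the extra player has $0$. The map $T$ preserves this form. It sends $(y,z)$ to $(\Theta(y),\Theta(z))$, where
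$$\Theta(x)=x+K\big(\sigma-g(x,y)-(k-1)g(x,z)-q\,h(x)\big),\qquad g(x,y)=h(x-y)+h(x+y).$$
For fixed $(y,z)$, the function $\Theta$ is nondecreasing since $KNL\le1$. The function $g$ is odd in its first variable. Also, $g(x_*,\cdot)$ is even and decreasing on $[0,\infty)$, by the assumption on $b'$.

It follows that two regions are invariant.

- In the *outer* region $y,z\ge x_*$, one has $\Theta(x_*)\ge x_*$.
- In the *inner* region $|y|,|z|\le x_*$, one has $\Theta(x_*)\le x_*$ and $\Theta(-x_*)\ge-x_*$.

The difference $d=y-z$ does not change sign under $T$, and becomes
$$d-K\Big(k\,h(d)+[h(2y)-h(y+z)]+(k-1)[h(y+z)-h(2z)]+q[h(y)-h(z)]\Big).$$
Each bracket is an increment of $h$ over an interval of signed length $d$. For $d\ne0$, write the sum of the three bracketed terms, with their coefficients, as $\mu d$. Put $\mu_*=k\,h'(2x_*)+q\,h'(x_*)$. Then $\mu<\mu_*$ in the outer region and $\mu>\mu_*$ in the inner region. The function
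$$\Psi(d)=d-K\big(k\,h(d)+\mu_*d\big)$$
is nondecreasing, again since $KNL\le1$.

Let $d_t^+\ge0$ be the differences along the orbit of the outer point $(x_*+K,x_*)$. Let $-d_t^-\le0$ be those along the orbit of $(x_*-K,x_*)$, which is an inner point because $K\le2x_*$. Then $d_0^+=d_0^-=K$ and
$$d_{t+1}^+\ge\Psi(d_t^+),\qquad d_{t+1}^-\le\Psi(d_t^-),$$
with strict inequalities for $t=0$. By induction, $\Phi^+:=\sum_t d_t^+$ is strictly larger than $\Phi^-:=\sum_t d_t^-$.

Choose $1<\lambda<\Phi^+/\Phi^-$. Let player $1$ beat $2k$ with probability $p$ and lose to $k+1$ with probability $\lambda p$. Then $s_1-s_2=(1-\lambda)p<0$. For small $p$, Lemma 3.2 gives
$$m_1-m_2=p\,(\Phi^+-\lambda\Phi^-)+o(p)>0 . \qquad\square$$

### 3.4 What remains true?

The upper bounds compare a league with the *exchanged league*, in which the labels $1$ and $2$ are swapped. Its quantities carry a tilde. Only two expected scores change:
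$$\tilde s-s=-(s_1-s_2)(e_1-e_2). \tag{3.5}$$

**Proof of Proposition 2.3:** For each match, write $S_{ij}$ and $\tilde S_{ij}$ as nondecreasing functions of one uniform variable. Such functions, with values in $[0,1]$, are mixtures of indicators of intervals $(y,1]$. Their difference is a mixture of signed indicators, so its variance is at most $\frac14$. It vanishes unless $1$ or $2$ plays, which leaves $2N-3$ matches. Each match affects two coordinates.

Start both chains at $0$ and put $\Delta^t=\tilde R^t-R^t$. The map $x\mapsto x-KB(x)$ is $1$-Lipschitz by (3.3), so
$$\mathbb E|\Delta^{t+1}-K(\tilde s-s)|^2\le\mathbb E|\Delta^t|^2+K^2(N-1).$$
By (3.5), the left side is at least $\mathbb E|\Delta^{t+1}|^2+2K(s_1-s_2)\,\mathbb E(\Delta_1^{t+1}-\Delta_2^{t+1})$. The last expectation tends to $2(m_2-m_1)$. Averaging over $t$ gives $4(s_1-s_2)(m_2-m_1)\le K(N-1)$. $\square$

## 4 Match-by-match recurrence

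The assumptions of Theorem 2.4 are now in force, and the scores belong to $[0,1]$. **From here on, the constants $c,C$ depend only on $b$ and $K$.** Write $x^\pm=\max(\pm x,0)$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Let $\mathcal Lf(x)$ be the sum, over the $\binom N2$ possible matches, of the expected increment of $f$ from the state $x$. Then $\mathcal Lx_i=K(s_i-B_i(x))$. By Lemma 3.1, $\mathbb E\,\mathcal Lf(R)=0$ for every $f$ of polynomial growth.

### 4.1 The upper bound

The first estimate uses the moment method of Kingman [9] for queues.

**Lemma 4.1** *If $s_i\ge s_j$ and $D=R_i-R_j$, then*
$$\mathbb E\big[(D^-)^2\big(s_i-s_j+|B_i(R)-B_j(R)|\big)\big]\le CN(1+\mathbb ED^-), \tag{4.1}$$
$$\|D^-\|_2\le C\min\Big(N,\ \frac1{w_i-w_j}\Big). \tag{4.2}$$

**Proof:** Fewer than $2N$ matches move $D$, each by at most $2K$. When $D<0$, (1.5) gives $\mathcal LD=K(s_i-s_j+|B_i-B_j|)$. Taylor's formula for $f=(D^-)^3$ yields (4.1).

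The terms $l=i,j$ of (1.5) give $|B_i-B_j|\ge2h(|D|)$. Hence $\|D^-\|_2^2\le CN(1+\|D^-\|_2)$. Keeping only $s_i-s_j$ in (4.1) gives the same inequality with $1/(w_i-w_j)$ in place of $N$. Both numbers are at least $1$, and (4.2) follows. $\square$

This gives the right order of magnitude. For the exact constant, the noise of the two players must be coupled, and the noise passed on to their opponents must not be counted. A test function with a flat bottom achieves the second point.

**Proposition 4.2** *Let $\varepsilon=w_1-w_2>0$ and $4K\varepsilon\le\eta<1$. Then*
$$\varepsilon\,(m_2-m_1)\le\frac K2+C\eta+\frac{C}{\eta^7N}.$$

**Proof:** Assume $m_2>m_1$. Let $(R^t)$ be stationary and $D^t=R_1^t-R_2^t$. By (4.2), $\mathbb E|D^0|\le2\,\mathbb E(D^0)^-\le C/\varepsilon$. So the event $\mathcal G=\{|D^0|\le\eta^{-2}/\varepsilon\}$ has probability at least $1-C\eta^2$.

*The coupling.* Let $\tilde R^0$ be $R^0$ with its first two coordinates swapped. Outside $\mathcal G$, define $\tilde R^t$ by the same swap at all times. On $\mathcal G$, run the exchanged league with the same pairs as $(R^t)$. Use the same scores when neither $1$ nor $2$ plays, and fresh scores otherwise.

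In both cases, given $R^0$, the process $(\tilde R^t)$ is the chain of the exchanged league. It is therefore stationary, and $\Delta^t=\tilde R^t-R^t$ satisfies $\mathbb E(\Delta_1^t-\Delta_2^t)=2(m_2-m_1)$. Outside $\mathcal G$, this difference equals $-2D^t$. The Cauchy–Schwarz inequality and (4.2) give, for all $t$,
$$\mathbb E[\Delta_1^t-\Delta_2^t;\mathcal G]\ge J:=2(m_2-m_1)-C\eta/\varepsilon . \tag{4.3}$$
If $J\le0$ the proof is finished, so assume $J>0$.

*One match.* Work on $\mathcal G$. For $a\ge0$ put
$$\phi_a(x)=\big((|x|-a)^+\big)^2,\qquad H_a=\sum_l\phi_a(\Delta_l).$$
A match $\{i,j\}$ adds $K\xi-y$ to $\Delta_i$ and removes it from $\Delta_j$, where
$$\xi=\tilde S_{ij}-S_{ij},\qquad y=K\big(b(\tilde R_i-\tilde R_j)-b(R_i-R_j)\big).$$
Here $|\xi|\le1$ and $|y|\le K$. Since $KL<1$, the number $y$ lies between $0$ and $\Delta_i-\Delta_j$.

The function $g(z)=\phi_a(\Delta_i+z)+\phi_a(\Delta_j-z)$ is convex and $g(\Delta_j-\Delta_i)=g(0)$. So $g(-y)\le g(0)$, and $H_a$ does not increase when $\xi=0$. In general, $g'$ is $4$-Lipschitz, so
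$$g(K\xi-y)-g(0)\le K\xi\,\big(\phi_a'(\Delta_i)-\phi_a'(\Delta_j)\big)+6K^2. \tag{4.4}$$

If $a\ge4K$ and $|\Delta_j|\le a/2$, then $6K^2$ can be replaced by $K^2$. Indeed, the term of $j$ vanishes before and after the match. If $|\Delta_i|\le a/2$, so does the term of $i$. If $\Delta_i>a/2$, then $y\ge0$ and $0\le\Delta_i+K\xi-y\le\Delta_i+K\xi$. Thus
$$g(K\xi-y)\le\phi_a(\Delta_i+K\xi)\le\phi_a(\Delta_i)+K\xi\,\phi_a'(\Delta_i)+K^2 .$$
The case $\Delta_i<-a/2$ is symmetric.

*All the matches.* By (3.5), the expectations of the linear terms of (4.4) add up to $-K\varepsilon(N-1)(\phi_a'(\Delta_1)-\phi_a'(\Delta_2))$. Take $a=\eta/\varepsilon\ge4K$. We have $|\phi_a'(x)-2x|\le2a$, and at most $4H_0/a^2$ players satisfy $|\Delta_j|>a/2$. Since $\xi=0$ except in $2N-3$ matches, the coupled chain satisfies
$$\mathcal LH_0\le(N-1)\big(-2K\varepsilon(\Delta_1-\Delta_2)+12K^2\big),$$
$$\mathcal LH_a\le(N-1)\big(-2K\varepsilon(\Delta_1-\Delta_2)+4K\eta+2K^2\big)+C(1+H_0/a^2).$$

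The expected increment in one step is $\mathcal L/\binom N2$. At time $0$, $H_a\le H_0\le2\eta^{-4}\varepsilon^{-2}$ on $\mathcal G$. Let $t_*=N\lceil\eta^{-5}\varepsilon^{-2}\rceil$. The first inequality and (4.3) give $\mathbb E[H_0;\mathcal G]\le C\eta^{-5}\varepsilon^{-2}$ up to time $t_*$. Summing the second one over $t<t_*$, and using $H_a\ge0$,
$$0\le2\eta^{-4}\varepsilon^{-2}+\frac{2t_*}N\Big(-2K\varepsilon J+4K\eta+2K^2+\frac C{\eta^7N}\Big).$$
Hence $\varepsilon J\le K+C\eta+C\eta^{-7}/N$, which is the claim. $\square$

**Proof of the upper bound in Theorem 2.4:** Suppose $w_1-w_2\ge\varepsilon$ and $m_2-m_1\ge K/(2\varepsilon)$. By (4.2), $N\ge c/\varepsilon$ and $w_1-w_2\le C\varepsilon$. For fixed $\eta$ and small $\varepsilon$, Proposition 4.2 then gives
$$\varepsilon(m_2-m_1)\le K/2+C\eta+C\eta^{-7}\varepsilon .$$
Let $\varepsilon\to0$, then $\eta\to0$. $\square$

### 4.2 The extremal league

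Fix $0<\eta<1$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\eta$ fixed. Put
$$n=\lceil\eta^{-10}\varepsilon^{-4}\rceil,\qquad M=\lceil\eta\varepsilon n\rceil,\qquad N=2n+M+2,$$
$$G=\lceil\eta^{-3}/\varepsilon\rceil,\qquad \beta=\eta\varepsilon,\qquad \alpha=\beta+\varepsilon(N-1)/n .$$

Besides players $1$ and $2$, there are two groups $U,V$ of $n$ players each and a ladder $\ell_1,\dots,\ell_M$. The rules are as follows.

- Inside $U$ and inside $V$, matches are fair coin tosses.
- In the order $U,\ 2,\ \ell_1,\dots,\ell_M,\ V$, the earlier player always wins, except that $2$ beats each member of $U$ with probability $\beta$.
- Player $1$ beats each member of $V$ with probability $\alpha$, and always beats everybody else.

Every player outside $V$ can beat the members of $V$, who can beat $1$, who can beat everybody. So the league is admissible by Lemma 3.1. By uniqueness, the law of $R$ is exchangeable within $U$ and within $V$. The letters $u,v$ denote members of $U,V$. We have
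$$s_1=n+M+\alpha n+\tfrac32,\qquad s_2=n+M+\beta n+\tfrac12,\qquad s_u=\tfrac32n+M+1-\beta .$$
In particular $w_1-w_2>\varepsilon$.

The ladder is there to hold $U$ far above $V$. Player $2$ is steady and stays close to $U$. Player $1$ gains almost $K$ against $U$ and usually loses almost $K$ against $V$. The distance from player $1$ to $U$ then behaves like $K$ times the length of a queue with load $1-\alpha$, so its mean is about $K/\alpha\approx K/(2\varepsilon)$. The proof makes this picture rigorous.

**Proof of (2.1):** Let $\bar U,\bar V$ be the average ratings in the two groups, and put
$$\Gamma=\bar U-\bar V,\qquad Z_u=R_u-\bar U,\qquad Z_v=R_v-\bar V,\qquad X_i=\bar U-R_i\quad(i=1,2).$$

*Step 1. The groups are concentrated.* Add the inequalities (4.1) for $(u,u')$ and $(u',u)$. In (1.5), keep only the $n-2$ terms indexed by the other members $u''$ of $U$. Let $Q$ be the range of $R_u,R_{u'},R_{u''}$. When $u''$ is in the middle, its term is at least $h(Q/2)$ in absolute value. By exchangeability,
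$$\frac{n-2}3\,\mathbb E[Q^2h(Q/2)]\le CN(1+\mathbb EQ).$$
So $\mathbb EQ^2\le C$. The same holds in $V$, and Jensen's inequality gives $\mathbb EZ^2\le C$ for $Z=Z_u$ or $Z_v$.

Let $X$ be any random variable and $a\ge1$. Separating the cases $|Z|\le X/2$ and $|Z|>X/2$ yields
$$\mathbb E\big[X\,1_{X\ge a}\,b(|Z|-X)\big]\le\omega(a):=\sup_{x\ge a}x\,b(-x/2)+\frac Ca . \tag{4.5}$$
The tail assumption on $b$ gives $\omega(a)\to0$ as $a\to\infty$.

*Step 2. The groups move slowly.* The total rating of a set $\mathcal C$ of players changes only through its matches with the complement. This conservation across cuts is also used in [10], for another pairing rule. Summing (3.1) over $\mathcal C$ gives
$$\sum_{i\in\mathcal C,\,j\notin\mathcal C}\mathbb E\,b(R_j-R_i)=\sum_{i\in\mathcal C,\,j\notin\mathcal C}\mathbb ES_{ji}. \tag{4.6}$$
The right side is at most $N$ when $\mathcal C$ is $U$, or $U\cup\{2,\ell_1,\dots,\ell_k\}$, or the complement of $V$.

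A match between $u$ and $j\notin U$ moves $\bar U$ by at most $\frac Kn(S_{ju}+b(R_j-R_u))$, and similarly for $\bar V$. Therefore
$$\sum_{\text{matches}}\mathbb E\big(|\text{increment of }\bar U|+|\text{increment of }\bar V|\big)\le C. \tag{4.7}$$

*Step 3. The groups are far apart.* We claim that
$$\mathbb P(\Gamma\le G)\le C\eta^2+o(1). \tag{4.8}$$
For a ladder player $\ell$,
$$1_{R_\ell>\bar U+G}\le2b(R_\ell-R_u)+1_{Z_u>G}.$$
Average over $u$ and $\ell$, use (4.6), and argue symmetrically with $V$. The expected proportion of the ladder outside $[\bar V-G,\bar U+G]$ is at most $C/M+C/G^2$. So, with probability $1-o(1)$, at least $M/2$ ladder players lie in this interval.

Suppose this happens and $\Gamma\le G$. Split the interval into $3G$ pieces of length at most $1$, containing $M_1,\dots,M_{3G}$ ladder players. The pairwise distances between $k$ distinct integers add up to at least $(k^3-k)/6$. As $M\ge12G$ for small $\varepsilon$, convexity gives
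$$\Sigma:=\sum_{k<l}(l-k)\,b(R_{\ell_l}-R_{\ell_k})\ \ge\ b(-1)\sum_{j=1}^{3G}\frac{M_j^3-M_j}6\ \ge\ c\,\frac{M^3}{G^2}.$$
On the other hand, the pair $(\ell_k,\ell_l)$ crosses $l-k$ of the cuts of Step 2. So (4.6) gives $\mathbb E\Sigma\le MN$. Since $NG^2/M^2\le C\eta^2$, Markov's inequality proves (4.8).

*Step 4. Contacts with the groups.* For $i=1,2$ put
$$q_i=\mathbb E\,b(R_i-R_u)+\mathbb E\,b(R_v-R_i).$$
Since $s_i=n+o(n)$ and $M=o(n)$, identity (3.1) shows that these two terms differ by $o(1)$. Moreover, $R_v-R_i=Z_v+X_i-\Gamma$ is at most $-G/2$ when $\Gamma>G$, $X_i\le G/4$ and $Z_v\le G/4$. By (4.8) and Markov's inequality,
$$q_i\le C\big(\eta^2+\eta^3\varepsilon\,\mathbb EX_i^+\big)+o(1). \tag{4.9}$$

*Step 5. Player 2 stays close to $U$.* We have
$$\mathcal LX_2=K\Big(s_u-s_2+\frac1n\sum_{u\in U}\sum_j\big(b(R_2-R_j)-b(R_u-R_j)\big)\Big).$$
The indices $j\in U$ contribute $\sum_ub(R_2-R_u)-n/2$ to the averaged sum. For $j\notin U$, the summand is at most $1_{R_2>R_u}\le2b(R_2-R_u)$. Also $s_u-s_2\le n/2-\beta n/2$, since $\beta n\ge1$. As $R_2-R_u=-Z_u-X_2$,
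$$\mathcal LX_2\le-\tfrac12K\beta n+C\sum_{u\in U}b(|Z_u|-X_2).$$

A match against $u$ moves $R_2$ by at most $K(S_{2u}+b(R_2-R_u))$, and a match against $v$ moves it by $Kb(R_v-R_2)$. No increment exceeds $K$. With (4.7), the expected squared increments of $X_2$ add up to at most
$$C\big(n\beta+nq_2+M+1\big)=Cn\,(q_2+o(1)).$$
Apply $\mathbb E\mathcal Lf=0$ to $f=((X_2-a)^+)^2$ with $a=\varepsilon^{-1/2}$. Taylor's formula and (4.5) give $\beta\,\mathbb E(X_2-a)^+\le Cq_2+o(1)$, hence
$$\eta\varepsilon\,\mathbb EX_2^+\le Cq_2+o(1).$$
Since $q_2\le2$, inserting this in (4.9) gives $q_2\le C\eta^2+o(1)$. Using the last display once more,
$$\varepsilon\,\mathbb EX_2^+\le C\eta+o(1). \tag{4.10}$$

*Step 6. Player 1 falls behind.* Write $X=X_1$, and assume first that $\varepsilon\,\mathbb EX^+\le K$. Then $q_1\le C\eta^2+o(1)$ by (4.9).

Now fix $a\ge1$ independent of $\varepsilon$. Let $\psi$ be the tent function with slopes $\pm1$ and support $[a+K,\,G/4-K]$. Its peak is at a point $A\ge G/8$. Put $\phi(x)=\int_0^x\psi$. For $|y|\le K$,
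$$0\le\psi(X+y)\le X\,1_{a\le X\le G/4}. \tag{4.11}$$
Let $\chi$ be continuous, equal to $0$ below $G/2$, equal to $1$ above $G$, and affine in between. The test function is $f=\chi(\Gamma)\phi(X)$.

In each match, first move $R_1$ with $\bar U,\bar V$ frozen, and then move $\bar U,\bar V$. The function $f$ is $CG$-Lipschitz in $(\bar U,\bar V)$. By (4.7), the second moves contribute $O(G)=o(n)$ to $\mathbb E\mathcal Lf$. The first move changes $X$ by

- $-K+Kb(R_1-R_u)$ against $u$;
- $K(1-S_{1v})-Kb(R_v-R_1)$ against $v$;
- a number in $[-K,0]$ against each of the other $M+1$ players.

If $\chi(\Gamma)>0$ and $X\le G/4$, then $\Gamma\ge2X$. In that case $R_1-R_u\le|Z_u|-X$ and $R_v-R_1\le|Z_v|-X$. By (4.11) and (4.5), deleting the terms in $b$ from the first two moves changes $\mathbb E\mathcal Lf$ by at most $2Kn\,\omega(a)$.

After this deletion, the matches against $U$ and $V$ contribute the expectation of
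$$n\,\chi(\Gamma)\big[F(X)-\alpha\big(\phi(X+K)-\phi(X)\big)\big],\qquad F(x)=\phi(x+K)-2\phi(x)+\phi(x-K).$$
By (4.11), $|\phi(X+y)-\phi(X)|\le KX^+$ for $|y|\le K$. Dividing $\mathbb E\mathcal Lf=0$ by $n$ thus gives
$$K\Big(\alpha+\frac{M+1}n\Big)\mathbb EX^+\ge\mathbb E[\chi(\Gamma)F(X)]-2K\omega(a)-o(1). \tag{4.12}$$

The function $F$ equals $K^2$ on $[a+2K,A-K]$. It is nonnegative to the left of this interval, and at least $-K^2$ to the right. Therefore
$$\mathbb E[\chi(\Gamma)F(X)]\ge K^2\big(1-\mathbb P(\Gamma\le G)-\mathbb P(X<a+2K)-2\,\mathbb P(X>A-K)\big).$$
The first probability is bounded by (4.8). The third is at most $C\eta^3$ by Markov's inequality. For the second, $R_1-R_u=-X-Z_u$ gives
$$\mathbb P(X<a+2K)\le\mathbb P(Z_u>a)+\frac{q_1}{b(-2a-2K)} .$$
Finally, $\alpha+(M+1)/n=(2+2\eta+o(1))\,\varepsilon$. So (4.12) becomes
$$(2+2\eta)\,\varepsilon\,\mathbb EX_1^+\ge K-C\omega(a)-C_a\eta^2-o(1), \tag{4.13}$$
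where $C_a$ depends only on $a$, $b$ and $K$. This inequality also holds, trivially, when $\varepsilon\,\mathbb EX_1^+>K$.

*Conclusion.* Since $w_u-w_1\to\frac14$, (4.2) gives $\mathbb EX_1^-\le\mathbb E(R_u-R_1)^-\le C$. Now $m_2-m_1=\mathbb EX_1-\mathbb EX_2$, so (4.10) and (4.13) yield
$$\varepsilon\,(m_2-m_1)\ge\frac{K-C\omega(a)-C_a\eta^2}{2+2\eta}-C\eta-o(1).$$
Given $\kappa<\frac12$, choose $a$ large and then $\eta$ small. For all small $\varepsilon$, the right side exceeds $\kappa K$ and $N\le3\eta^{-10}\varepsilon^{-4}$. This proves (2.1) and completes the proof of Theorem 2.4. $\square$

### 4.3 On the size of the inversions

The inversion of Section 4.2 is not produced by rare excursions. By (2.1) with $\kappa=\frac14$, (4.2) and the Paley–Zygmund inequality, the event $R_2-R_1\ge K/(8\varepsilon)$ has a probability bounded below independently of $\varepsilon$. Sure results are not needed either. By Lemma 3.1, all the winning probabilities can be moved into $(0,1)$ with an arbitrarily small change of the means.

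In these leagues $r_1>r_2$, so $\max_i|m_i-r_i|\ge cN^{1/4}$. For a fixed $K$, the equilibrium can thus be a poor description of an individual rating. The win rates are nevertheless recovered exactly from the mean predicted scores $\mathbb EB_i(R)$. This is identity (3.1), already observed in [4, 11] under (1.3).

Two questions are left open. The constant $\frac12$ of Theorem 2.4 is optimal, but the exponent $\frac14$ is proved only as a lower bound. Also, Theorem 2.1 uses real-valued scores, while the win-loss leagues constructed here are not required to satisfy (1.3). The present results do not decide whether the logistic Elo, in the same ranges of $K$, ranks well every win-loss league that satisfies the Elo assumption.
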